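# The Largest Stable Stepsize of Local SGD for Over-parameterized Models with Partial Participation

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine, up to absolute constants, the stepsizes for which Local SGD with partial participation converges on every smooth problem with strong growth constant $\rho$. Existing guarantees use an effective stepsize that shrinks like $1/\rho$. We show that the threshold is $1/\Lambda$, where
$$\Lambda=L+\theta\,(L\sqrt\rho+\ell\rho).$$
Here $L$ is the smoothness of the sample losses, $\ell$ bounds the negative curvature of the global objective, and $\theta\le 1/S$ is the variance factor of a round with $S$ participants. Linear dependence on $\rho$ is thus caused by negative curvature alone. That term is necessary because sampling noise can drive a ratchet that sends the loss to infinity. Steps near the threshold, followed by a cooldown whose length does not depend on the number of rounds $R$, give a squared gradient norm of order $\Lambda/R$. This improves on every stable constant stepsize by a factor of up to $\sqrt\rho$. The upper bounds extend to networks with random link failures.

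## I. Introduction

In federated learning, a server trains a model with many agents and reaches only some of them in each round. The standard method is Local SGD. Each selected agent takes several stochastic gradient steps, and the server moves along the average displacement. Since communication is expensive, the server would like this move to be as long as possible.

For over-parameterized models, the gradient noise vanishes at a solution. A common way to express this is the strong growth condition, which bounds the second moment of a stochastic gradient by $\rho\|\nabla f\|^2$. Under this condition, Qin, Yevale and Etesami [1] proved the rate $\mathcal O(L\rho/R)$ for nonconvex Local SGD with partial participation. Their effective stepsize is of order $1/(L\rho)$, however many agents take part.

Their model assumes both that each agent satisfies strong growth and that each sample loss is smooth. These assumptions interact. By smoothness, the noise at a point is controlled by the full gradient at *any nearby point*, and that gradient may be much smaller. This leads to our question: **how large can the server's step be, and does a larger step save communication?**

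### A. Related Works

Analyses of SGD under strong growth use stepsizes of order $1/(L\rho)$, with $\rho$ reduced by minibatching [2]–[4]. Local SGD with separate local and server stepsizes and sampled agents is analyzed in [5], [6]. The recent work [7] obtains an $\mathcal O(1/\sqrt R)$ rate under a weaker variance condition. In [8], a quadratic example with constant $\rho$ shows that a local stepsize of order $1/(KL)$ can fail. The first part of our Lemma 4 refines that example.

If the sample losses are convex and share a minimizer, stepsizes of order $1/L$ are possible [3], [8], and minimax rates are studied in [9]. We do not assume convex sample losses.

Using the Moreau envelope as a Lyapunov function is the idea of Davis and Drusvyatskiy [10]. Allen-Zhu [11] treats upper and lower curvature separately, for methods that solve regularized subproblems under bounded variance. Our new ingredient is that strong growth passes from $f$ to an envelope with curvature of order $\ell+L/\sqrt\rho$. Drori and Shamir [12] showed that additive noise keeps the gradients of SGD iterates large even on convex quadratics. Theorem 3(a) is a counterpart under strong growth. Cooldown schedules are common in practice [13].

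Noise-driven transport against a force is classical in physics [14], and we analyze it with perturbed test functions [15]. Cycling of SGD is discussed in [16], [17], and convergence to local maxima in [18]. We are not aware of an earlier use of a ratchet to locate a stepsize threshold under strong growth.

### B. Contributions and Organization

Our main result is the stability region of Local SGD, up to absolute constants, for all numbers of agents, participants and local steps (Theorems 1 and 2). We then show that the best stable constant stepsize has worst-case rate $\Theta(L(1+\theta\rho)/R)$, even for convex objectives. One change of the server stepsize gives $\mathcal O(\Lambda/R)$, which is optimal among schedules made of stable stepsizes (Theorems 1 and 3). The lower bounds concern Local SGD itself, and do not cover momentum or variance reduction.

Section II sets up the problem. Section III proves these results. Section IV treats networks with link failures, and Section V concludes.

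## II. Problem Formulation

There are $n\ge2$ agents, who wish to solve
$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x):=\frac1n\sum_{i=1}^n f_i(\mathbf x),\qquad f_i(\mathbf x)=\mathbb E_{\xi\sim\mathcal D_i}f_i(\mathbf x,\xi).$$
As in [1], $f$ attains its minimum $f^*$, and each $\nabla f_i(\cdot,\xi)$ is $L$-Lipschitz and unbiased for $\nabla f_i$. We write $\Delta=f(\mathbf x_0)-f^*$.

**Assumption 1 (Strong growth).** There is $\rho\ge1$ such that, for all $\mathbf x$,
$$\sigma(\mathbf x)^2:=\max_i\mathbb E_{\xi\sim\mathcal D_i}\|\nabla f_i(\mathbf x,\xi)\|^2\le\rho\|\nabla f(\mathbf x)\|^2 .$$

**Assumption 2 (Lower curvature).** The function $f+\frac\ell2\|\cdot\|^2$ is convex, where $0\le\ell\le L$.

Assumption 2 concerns only the global objective. It always holds with $\ell=L$, which is the setting of [1]. A *problem* means any instance, in any dimension, that satisfies these conditions with the given $L,\ell,\rho$.

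## III. Stability and Convergence of Local SGD

We study the method of [1]. All subsets and samples are drawn independently.

> **Algorithm 1: Local SGD with partial participation.** In round $r=0,1,\dots$:
> 1. The server draws a uniformly random set $S_r$ of $S$ agents.
> 2. Each $i\in S_r$ sets $\mathbf x^i_{r,0}=\mathbf x_r$ and computes $\mathbf x^i_{r,k+1}=\mathbf x^i_{r,k}-\eta_l\nabla f_i(\mathbf x^i_{r,k},\xi^i_{r,k})$ for $k=0,\dots,K-1$.
> 3. The server sets $\mathbf x_{r+1}=\mathbf x_r+\frac{\eta_g}{S}\sum_{i\in S_r}(\mathbf x^i_{r,K}-\mathbf x_r)$.

**Definition 1.** A pair of positive stepsizes $(\eta_l,\eta_g)$ is *stable* if $\inf_r\mathbb E\|\nabla f(\mathbf x_r)\|^2=0$ for every problem and every $\mathbf x_0$.

### A. Convergence Rate Analysis

Define the effective stepsize, the local horizon and the variance factor by
$$\eta=K\eta_l\eta_g,\qquad \tau=(K-1)\eta_l,\qquad \theta=\max\Big\{\frac{n-S}{S(n-1)},\frac1{SK}\Big\}.$$
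Also set
$$\Lambda=L+\theta(L\sqrt\rho+\ell\rho),\qquad \Lambda_0=L(1+\theta\rho),\qquad m=2\ell+\frac L{\sqrt\rho}\le3L .$$

A *run of horizon $R$ with cooldown $N$* is defined as follows. Draw $J\in\{0,\dots,R-1\}$ and $J'\in\{0,\dots,N-1\}$ uniformly and independently. Run $J$ rounds with effective stepsize $\eta$. Then reset $\eta_g$ so that the effective stepsize is $1/(10mN)$, run $J'$ more rounds, and return the current point $\hat{\mathbf x}$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and suppose that
$$\eta\le\frac1{100\Lambda},\qquad \tau\le\frac1{100L\sqrt\rho}.$$

(a) The pair $(\eta_l,\eta_g)$ is stable, and
$$\sum_{r\ge0}\mathbb E\|\nabla f(\mathbf x_r)\|^2\le\Big(\frac2\eta+50L\theta\rho\Big)\Delta. \tag{1}$$

(b) With cooldown $N=\lceil10\Lambda_0/m\rceil\le\lceil10(1+\theta\rho)\sqrt\rho\,\rceil$,
$$\mathbb E\|\nabla f(\hat{\mathbf x})\|^2\le\frac{30\Delta}{\eta R}.$$
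In particular, $\eta=1/(100\Lambda)$ gives the bound $3000\Lambda\Delta/R$.

If $S\le n/2$, then $\theta$ is of order $1/S$. Part (b) then attains the rate $\mathcal O(L\Delta/R)$ of exact gradient descent with about $\sqrt\rho+\rho\ell/L$ participants. Theorem 3 will show that a constant stepsize needs about $\rho$ participants to do so.

The proof uses three lemmas. Define the Moreau envelope and the associated gap by
$$F(\mathbf x)=\min_{\mathbf y}\Big\{f(\mathbf y)+\frac m2\|\mathbf y-\mathbf x\|^2\Big\},\qquad \psi=m(f-F).$$
Note that $f^*\le F\le f$.

**Lemma 1.** Let $\mathbf y$ attain the minimum in $F(\mathbf x)$, and put $\mathbf g=m(\mathbf x-\mathbf y)$. Then
$$F(\mathbf x+\mathbf d)\le F(\mathbf x)+\langle\mathbf g,\mathbf d\rangle+\tfrac m2\|\mathbf d\|^2\quad\text{for all }\mathbf d, \tag{2}$$
$$\langle\nabla f(\mathbf x),\mathbf g\rangle\ge\psi(\mathbf x)+\tfrac14\|\mathbf g\|^2,\qquad m\|\nabla f(\mathbf x)\|^2\le8L\psi(\mathbf x), \tag{3}$$
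$$\sigma(\mathbf x)^2\le16\rho\,\psi(\mathbf x). \tag{4}$$

*Proof.* Using $\mathbf y$ as a candidate in the definition of $F(\mathbf x+\mathbf d)$ gives (2).

The function $Q=f+\frac m2\|\cdot-\mathbf x\|^2$ is $\frac m2$-strongly convex and $4L$-smooth. It satisfies $\nabla Q(\mathbf x)=\nabla f(\mathbf x)$ and $Q(\mathbf x)-Q(\mathbf y)=\psi(\mathbf x)/m$. Strong convexity at $\mathbf x$ gives the first inequality in (3). Smoothness gives $Q(\mathbf x)-\min Q\ge\|\nabla Q(\mathbf x)\|^2/(8L)$, which is the second.

Optimality of $\mathbf y$ gives $\nabla f(\mathbf y)=\mathbf g$, and strong convexity at $\mathbf y$ gives $\|\mathbf g\|^2\le4\psi(\mathbf x)$. By Minkowski's inequality, $\sigma$ is $L$-Lipschitz. Applying Assumption 1 at $\mathbf y$, we obtain
$$\sigma(\mathbf x)\le\sigma(\mathbf y)+L\|\mathbf x-\mathbf y\|\le\Big(\sqrt\rho+\frac Lm\Big)\|\mathbf g\|\le2\sqrt\rho\,\|\mathbf g\|.$$
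This proves (4). ∎

The next lemma is stated for a general recursion so that it also applies in Section IV. We write $\mathbb E_r$ for expectation given the history before round $r$.

**Lemma 2.** Let $\mathbf x_0$ be deterministic, and let $\mathbf x_{r+1}=\mathbf x_r-\eta(\nabla f(\mathbf x_r)+\boldsymbol\zeta_r+\mathbf e_r)$. Suppose that, for some $B\ge0$ and all $r,R$,
$$\mathbb E_r\boldsymbol\zeta_r=0,\qquad \mathbb E_r\|\boldsymbol\zeta_r\|^2\le\theta\sigma(\mathbf x_r)^2,\qquad \sum_{r<R}\mathbb E\|\mathbf e_r\|^2\le B+\frac{1}{2500\rho}\sum_{r<R}\mathbb E\sigma(\mathbf x_r)^2. \tag{5}$$

(a) If $B=0$ and $\eta\le1/(100\Lambda)$, then $\sum_r\mathbb E\psi(\mathbf x_r)\le2\Delta/\eta$ and (1) holds.

(b) If $N\ge10\Lambda_0/m$ is an integer and $\eta=1/(10mN)$, then
$$\frac1N\sum_{r<N}\mathbb E\|\nabla f(\mathbf x_r)\|^2\le14\psi(\mathbf x_0)+\frac{37B}N .$$

*Proof.* All iterates are square integrable, by (5) and induction. Put
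$$H=\sum_{r<R}\mathbb E\|\nabla f(\mathbf x_r)\|^2,\qquad \Sigma=\sum_{r<R}\mathbb E\sigma(\mathbf x_r)^2\le\rho H.$$
In both parts $L\eta\le0.01$. Smoothness of $f$ and the inequality $ab\le a^2/100+25b^2$ give
$$\mathbb E_rf(\mathbf x_{r+1})\le f(\mathbf x_r)-0.975\,\eta\|\nabla f(\mathbf x_r)\|^2+\tfrac32L\eta^2\theta\sigma(\mathbf x_r)^2+26\eta\,\mathbb E_r\|\mathbf e_r\|^2 .$$
Summing and using (5), we get
$$0.96\,\eta H\le f(\mathbf x_0)-\mathbb Ef(\mathbf x_R)+\tfrac32L\eta^2\theta\Sigma+26\eta B. \tag{6}$$

(a) Apply Lemma 1 at $\mathbf x_r$, together with $|\langle\mathbf g,\mathbf e_r\rangle|\le\frac14\|\mathbf g\|^2+\|\mathbf e_r\|^2$:
$$
\begin{aligned}
\mathbb E_rF(\mathbf x_{r+1})-F(\mathbf x_r)
&\le-\eta\psi(\mathbf x_r)+\eta\mathbb E_r\|\mathbf e_r\|^2+\tfrac32m\eta^2\big(\|\nabla f(\mathbf x_r)\|^2+\theta\sigma(\mathbf x_r)^2+\mathbb E_r\|\mathbf e_r\|^2\big)\\
&\le-\eta\big(1-12L\eta-24m\theta\rho\eta\big)\psi(\mathbf x_r)+2\eta\mathbb E_r\|\mathbf e_r\|^2 .
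\end{aligned}
$$
Since $12L+24m\theta\rho\le48\Lambda$, the last bracket is at least $0.52$. By (4) and (5),
$$2\sum_{r<R}\mathbb E\|\mathbf e_r\|^2\le0.02\sum_{r<R}\mathbb E\psi(\mathbf x_r).$$
Telescoping gives $\sum_{r<R}\mathbb E\psi(\mathbf x_r)\le2\Delta/\eta$. Hence $\Sigma\le32\rho\Delta/\eta$, and (6) yields (1).

(b) Take $R=N$. Here $mN\eta=0.1$, $L\eta\theta\rho\le0.01$ and $m\eta\theta\rho\le0.03$. By the definition of $F(\mathbf x_0)$,
$$f(\mathbf x_0)-f(\mathbf x_N)\le\frac{\psi(\mathbf x_0)}m+\frac m2\|\mathbf x_N-\mathbf x_0\|^2 .$$
The $\boldsymbol\zeta_r$ are martingale differences, so
$$\frac m2\mathbb E\|\mathbf x_N-\mathbf x_0\|^2\le\frac32m\eta^2\Big(NH+\theta\rho H+NB+\frac{NH}{2500}\Big)\le\eta(0.2H+B).$$
Substituting in (6) gives $0.745\,\eta H\le\psi(\mathbf x_0)/m+27\eta B$. Divide by $0.745\,\eta N$. ∎

**Lemma 3.** If $\tau L\le1/2$, then Algorithm 1 has the form in Lemma 2 and satisfies the first two conditions in (5). Moreover,
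$$\|\mathbf e_r\|\le\frac{2L\eta_l}S\sum_{i\in S_r}\sum_{k=0}^{K-2}\|\nabla f_i(\mathbf x_r,\xi^i_{r,k})\|,\qquad \mathbb E_r\|\mathbf e_r\|^2\le4L^2\tau^2\sigma(\mathbf x_r)^2. \tag{7}$$

*Proof.* With sums over $i\in S_r$ and $0\le k<K$, set
$$\boldsymbol\zeta_r=\frac1{SK}\sum_{i,k}\nabla f_i(\mathbf x_r,\xi^i_{r,k})-\nabla f(\mathbf x_r),\qquad \mathbf e_r=\frac1{SK}\sum_{i,k}\big(\nabla f_i(\mathbf x^i_{r,k},\xi^i_{r,k})-\nabla f_i(\mathbf x_r,\xi^i_{r,k})\big).$$
Then $\mathbb E_r\boldsymbol\zeta_r=0$. Condition on $S_r$ and use the variance formula for sampling without replacement. With all gradients taken at $\mathbf x_r$,
$$\mathbb E_r\|\boldsymbol\zeta_r\|^2=\frac{n-S}{S(n-1)}\cdot\frac1n\sum_{i=1}^n\|\nabla f_i-\nabla f\|^2+\frac1{SK}\cdot\frac1n\sum_{i=1}^n\mathbb E_\xi\|\nabla f_i(\cdot,\xi)-\nabla f_i\|^2 .$$
The two averages add up to at most $\sigma(\mathbf x_r)^2$, which gives the variance bound.

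The distances $d_k=\|\mathbf x^i_{r,k}-\mathbf x_r\|$ satisfy
$$d_{k+1}\le(1+\eta_lL)d_k+\eta_l\|\nabla f_i(\mathbf x_r,\xi^i_{r,k})\|.$$
Since $(1+\eta_lL)^{K-1}\le e^{1/2}<2$, unrolling gives the first bound in (7). Jensen's inequality gives the second. ∎

*Proof of Theorem 1.* By Lemma 3, (5) holds with $B=0$ for any server stepsize. Part (a) follows from Lemma 2(a). For (b), condition on $J$ and the first phase, and apply Lemma 2(b) from $\mathbf x_J$. Then
$$\mathbb E\|\nabla f(\hat{\mathbf x})\|^2\le14\,\mathbb E\psi(\mathbf x_J)\le\frac{28\Delta}{\eta R}.\qquad ∎$$

### B. Necessity of the Stepsize Conditions

**Theorem 2.** There is an absolute constant $C$ such that, for all $n,S,K,L,\ell$ and all $\rho\ge64$, every stable pair satisfies
$$\eta\le\frac C\Lambda,\qquad\tau\le\frac{15}{L\sqrt\rho}.$$

Our examples have sample losses $f+s\nu$, where $\nu$ is a function and $s\in\{-1,0,1\}$ follows one of two models.

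- **Model H.** Agent $i$ has a fixed sign $s_i$. Each of $+1$ and $-1$ is given to $\lfloor n/2\rfloor$ agents, and any remaining agent gets $0$.
- **Model I.** Each sample is an independent uniform sign.

In both models the global objective is $f$. Let $Z_r$ be the average of the $SK$ signs used in round $r$, and let $\vartheta=\mathbb EZ_r^2$. Unless stated otherwise, we use Model H if the first term attains the maximum defining $\theta$, and Model I otherwise. Then
$$\mathbb EZ_r=0,\qquad\tfrac23\theta\le\vartheta\le\theta\le1,\qquad\mathbb EZ_r^4\le27\vartheta^2. \tag{8}$$

This is immediate in Model I. In Model H, at least two thirds of the signs are nonzero, which gives the variance bounds. Put $k=\min\{S,n-S\}$. Up to sign, $SZ_r$ is a sum of $k$ draws without replacement, and its variance is at least $k/3$. Hoeffding [19, Theorem 4] showed that the mean of a continuous convex function of such a sum is at most its mean under sampling with replacement. Thus $\mathbb E(SZ_r)^4\le3k^2$, which proves (8).

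We also record a consequence of (7). Suppose the sample losses are $(L/30)$-smooth, every sample gradient has norm at most $\sqrt\rho\|\nabla f\|$, and $\tau\le15/(L\sqrt\rho)$. Then, for every realization,
$$\|\mathbf e_r\|\le\|\nabla f(\mathbf x_r)\|. \tag{9}$$

**Lemma 4.** If $\rho\ge64$, every stable pair satisfies $\tau L\sqrt\rho<15$, $\eta L<16$ and $\eta\theta L\sqrt\rho<1920$.

*Proof.* We use scalar quadratics with convex $f$. For these, $x_{r+1}=M_rx_r$ with i.i.d. multipliers, so $\mathbb EM_r^2\ge1$ contradicts stability. Consider the losses
$$\tfrac12(\mu+bs)x^2,\qquad\mu=2b/\sqrt\rho. \tag{10}$$
They are $\frac54b$-smooth, and $|\mu+bs|\le\sqrt\rho\,\mu$, so Assumption 1 holds.

*First bound.* Suppose $\tau L\sqrt\rho\ge15$. Use (10) in Model H with $b=12/(\tau\sqrt\rho)\le\frac45L$. Then $\tau\mu=24/\rho\le\frac12$. Put $\alpha=1-\eta_l\mu$. Odd powers of $s_i$ average to zero, so the binomial theorem and Bernoulli's inequality give
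$$\frac1n\sum_i(\alpha-\eta_lbs_i)^K\ge\alpha^K+\frac23\binom K2\alpha^{K-2}\eta_l^2b^2\ge1-K\eta_l\mu+\frac{K\eta_l\tau b^2}6=1 .$$
Hence $\mathbb EM_r\ge1$ for every $\eta_g$, a contradiction.

*Second bound.* We now know that $\tau L<2$. If all losses equal $Lx^2/8$, then
$$M_r=1-\frac{\eta L}{4K}\sum_{k<K}\Big(1-\frac{\eta_lL}4\Big)^k\le1-\frac{\eta L}8 .$$
This is at most $-1$ if $\eta L\ge16$.

*Third bound.* Suppose $\eta\theta L\sqrt\rho\ge1920$. The second bound gives $\theta\sqrt\rho\ge120$, so $\vartheta\rho\ge64$. Use (10) with $b=L/40$. By (9), $M_r=1-\eta(bZ_r+X_r)$ with $0\le X_r\le2\mu\le b\sqrt\vartheta/2$. Therefore
$$\mathbb EM_r^2\ge1-4\eta\mu+\tfrac14\eta^2b^2\vartheta\ge1,$$
where the last step uses $\eta b\vartheta\sqrt\rho\ge32$. ∎

It remains to account for the term $\theta\ell\rho$.

**Lemma 5 (Ratchet).** There is an absolute constant $C_1$ with the following property. Suppose $\tau L\sqrt\rho\le15$, $\eta L\le16$ and $\eta\theta\ell\rho\ge C_1$. Then there are a problem on $\mathbb R^3$, a point $\mathbf x_0$ and a number $g_0>0$ such that, with probability at least $1/2$,
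$$f(\mathbf x_r)\to\infty\qquad\text{and}\qquad\|\nabla f(\mathbf x_r)\|\ge g_0\ \text{ for all }r.$$
The sample losses are nonnegative and have a common zero.

The construction has coordinates $(u,v,z)$. Sampling noise acts on $v$, and a coupling term passes it on to $u$. Where $\cos u=0$, the coupling exerts no force on $u$, and the remaining force points toward larger $u$. These points act as one-way gates, although the loss increases with $u$ on average. A small slope in $z$ ensures strong growth.

*Proof.* **Step 1: the landscape.** For a small $\kappa>0$, define
$$\Phi(u,v,z)=\kappa\sin u\cos v+\kappa^{3/2}\sqrt{1+v^2}+\kappa^2\phi(u)+\kappa^3z,\qquad \phi(u)=\frac u8+\frac{\sin2u}4+\frac{\sin4u}{16}.$$
Then $\phi'(u)=\cos^2u\cos2u-\frac18$. Let $\mathcal G\varphi=\partial_v^2\varphi-\langle\nabla\Phi,\nabla\varphi\rangle$. On functions of $(u,v)$,
$$\mathcal G=\partial_v^2+\kappa\big(\sin u\sin v\,\partial_v-\cos u\cos v\,\partial_u\big)-\frac{\kappa^{3/2}v}{\sqrt{1+v^2}}\,\partial_v-\kappa^2\phi'(u)\,\partial_u .$$
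Put $\omega(u)=e^{\sin2u}$ and $a(u)=\omega(u)\cos u$, and define
$$U=\int_0^u\omega-\kappa a\cos v+\frac{\kappa^2}8(a'\cos u-a\sin u)\cos2v,\qquad Y=v+\kappa\sin u\sin v .$$
For $\kappa\le1$, the derivatives of $U$ and $Y$ of orders one to three are bounded by an absolute constant.

In $\mathcal GU$, the terms of order $1$, $\kappa$ and $\kappa^{3/2}$ vanish. The coefficient of $\kappa^2$ is
$$
\begin{aligned}
&-\tfrac12(a'\cos u-a\sin u)\cos2v+a'\cos u\cos^2v+a\sin u\sin^2v-\phi'\omega\\
&\qquad=\tfrac12(a'\cos u+a\sin u)-\phi'\omega=\omega\cos^2u\cos2u-\phi'\omega=\frac\omega8 .
\end{aligned}
$$
In $\mathcal GY$, the two terms of order $\kappa$ cancel. Thus, uniformly in $(u,v)$,
$$\mathcal GU=\frac{\kappa^2\omega}8+\mathcal O(\kappa^{5/2}),\qquad\mathcal GY=-\frac{\kappa^{3/2}v}{\sqrt{1+v^2}}+\mathcal O(\kappa^2).$$
Since $\omega/8>1/22$, we can fix an absolute constant $\kappa\le1/30$ such that $\|\nabla\Phi\|\le1$, $\|\nabla^2\Phi\|\le\frac12$, and
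$$\mathcal GU\ge\frac{\kappa^2}{25}\ \text{ everywhere},\qquad\operatorname{sgn}(v)\,\mathcal GY\le-\kappa^2\ \text{ for }|v|\ge1. \tag{11}$$
The affine function $P=\kappa^2u/8+\kappa^3z-1$ satisfies $P\le\Phi$ and $\|\nabla P\|\le1$.

**Step 2: an auxiliary run climbs.** Let $\varepsilon\le1/16$ be an absolute constant, fixed below. Set
$$C_1=\frac{27}{\varepsilon\kappa^6},\qquad h=\varepsilon\ell,\qquad\delta=\eta h\le16\varepsilon,\qquad A=\sqrt{\frac2{\delta\vartheta}} .$$
The hypothesis and (8) give
$$1\le A\le\kappa^3\sqrt\rho/3. \tag{12}$$

Run Algorithm 1 from $(0,0,z_0)$ on the losses $h(\Phi+sAv)$. Every gradient in round $r$ is evaluated within distance $\tau h(1+A)$ of $\mathbf x_r$. Hence
$$\mathbf x_{r+1}-\mathbf x_r=-\delta\big(\nabla\Phi(\mathbf x_r)+\tilde{\mathbf e}_r\big)-\sqrt{2\delta}\,\frac{Z_r}{\sqrt\vartheta}\,(0,1,0),\qquad\|\tilde{\mathbf e}_r\|\le\tau hA\le15\varepsilon .$$
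By (8), this increment has conditional mean $-\delta\nabla\Phi(\mathbf x_r)+\mathcal O(\delta\varepsilon)$. Its second moment matrix is $2\delta\operatorname{diag}(0,1,0)+\mathcal O(\delta^{3/2})$, and its third absolute moment is $\mathcal O(\delta^{3/2})$. Taylor's theorem therefore gives an absolute constant $C_2$, independent of $\varepsilon$, such that
$$\big|\mathbb E_r\varphi(\mathbf x_{r+1})-\varphi(\mathbf x_r)-\delta\,\mathcal G\varphi(\mathbf x_r)\big|\le C_2\delta\sqrt\varepsilon\qquad\text{for }\varphi\in\{U,Y\}.$$
Fix $\varepsilon$ so that $C_2\sqrt\varepsilon\le\kappa^2/150$. By (11), the conditional drift of $U(\mathbf x_r)$ is at least $\delta\kappa^2/30$. The drift of $Y(\mathbf x_r)$ is negative when $v_r\ge1$ and positive when $v_r\le-1$.

The increments of $\mathbf x_r$ are bounded by a deterministic number $c'$. So the martingale parts of $U(\mathbf x_r)$ and $Y(\mathbf x_r)$ are $o(r)$ almost surely. Since $U\le3\max\{u,0\}+\mathcal O(1)$, we obtain
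$$\liminf_{r\to\infty}u_r/r\ge\delta\kappa^2/90 .$$

Let $\mathsf m_r$ be the martingale part of $Y(\mathbf x_r)$. If $v_r>1$, let $k<r$ be the last index with $v_k\le1$. Then $Y(\mathbf x_r)\le Y(\mathbf x_{k+1})+\mathsf m_r-\mathsf m_{k+1}$. The case $v_r<-1$ is symmetric, and so
$$|v_r|\le3+c'+2\max_{j\le r}|\mathsf m_j|=o(r).$$
Finally, $z_r=z_0-\delta\kappa^3r$. Therefore, almost surely,
$$\liminf_{r\to\infty}\frac{P(\mathbf x_r)-A|v_r|}r\ge\delta\Big(\frac{\kappa^4}{720}-\kappa^6\Big)>0. \tag{13}$$

**Step 3: a problem that satisfies the assumptions.** For $D>0$, let
$$\Gamma_D(y)=\int_0^y\min\{1,\max\{t,0\}/D\}\,dt.$$
Take $D=4(A+1)^2$ and write $\Gamma=\Gamma_D$. Use the sample losses $f+s\nu$, where
$$f=\frac h2\big[\Gamma(\Phi+Av)+\Gamma(\Phi-Av)\big],\qquad\nu=\frac h2\big[\Gamma(P+Av)-\Gamma(P-Av)\big].$$

Since $\Gamma$ is nonnegative and nondecreasing and $P\le\Phi$, we have $|\nu|\le f$. Thus all losses are nonnegative, and they vanish wherever $\Phi+A|v|\le0$.

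The gradient of $f$ is Lipschitz with constant $h\big((A+1)^2/D+\frac12\big)=\frac34h$, and that of $\nu$ with constant $\frac14h$. So all losses are $h$-smooth. As $h\le\ell\le L$, both the smoothness condition and Assumption 2 hold.

Since $\Gamma'$ is nonnegative and nondecreasing,
$$\|\nabla\nu\|\le\frac h2(A+1)\big[\Gamma'(\Phi+Av)+\Gamma'(\Phi-Av)\big]=\frac{A+1}{\kappa^3}\,\partial_zf .$$
With (12), this gives $\|\nabla f+s\nabla\nu\|\le3A\kappa^{-3}\|\nabla f\|\le\sqrt\rho\|\nabla f\|$. So Assumption 1 holds.

On the open set $\Omega=\{P-A|v|>D\}$, we have $f+s\nu=h(\Phi+sAv)-hD/2$. Changing $z_0$ only translates the auxiliary run in the $z$ direction. By (13), we can take $z_0$ so large that, with probability at least $1/2$, all of that run's gradient evaluations lie in $\Omega$. On this event the two runs coincide when driven by the same randomness. Then $f(\mathbf x_r)\ge h(P(\mathbf x_r)-D/2)\to\infty$ and $\|\nabla f(\mathbf x_r)\|\ge h\kappa^3=:g_0$. ∎

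*Proof of Theorem 2.* A stable pair satisfies the three bounds of Lemma 4. Lemma 5 then forces $\eta\theta\ell\rho<C_1$. Adding gives $\eta\Lambda\le16+1920+C_1=:C$. ∎

The two lemmas give different kinds of failure. The examples (10) fail in mean square, which is the criterion of [1], and some of their sample losses are concave, as the assumptions permit. The ratchet fails along sample paths, and its losses interpolate the data in the strict sense of having a common zero.

### C. Lower Bounds on the Convergence Rate

Since $\Lambda\le2\Lambda_0$, inequality (1) gives the rate $\mathcal O(\Lambda_0\Delta/R)$ without a cooldown. We now show that both this rate and the rate in Theorem 1(b) are sharp.

**Theorem 3.** There is an absolute constant $c>0$ such that the following hold whenever $\rho\ge64$, $\Delta>0$ and $R\ge8(1+\theta\rho)\sqrt\rho$.

(a) For every stable pair, there is a problem with convex quadratic $f$ and initial gap $\Delta$ such that
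$$\min_{r\le R}\mathbb E\|\nabla f(\mathbf x_r)\|^2\ge c\Lambda_0\Delta/R .$$

(b) There is a problem with convex $f$ and initial gap $\Delta$ on which every run that uses a stable pair in each round, even one chosen adaptively, satisfies
$$\min_{r\le R}\|\nabla f(\mathbf x_r)\|^2\ge c\Lambda\Delta/R .$$

For these $R$, the run in Theorem 1(b) takes at most $3R$ rounds. Its gain over constant stepsizes is therefore of order $\Lambda_0/\Lambda$. This is of order $\sqrt\rho$ when $\ell\le L/\sqrt\rho$ and $\theta\ge1/\sqrt\rho$.

*Proof.* (a) Put $\bar\eta=\max\{\eta,1/\Lambda_0\}$. On $\mathbb R^2$, use the losses
$$\frac\mu2u^2+\frac h2v^2+s\,b\,uv,\qquad h=\frac L{64},\quad\mu=\frac1{4\bar\eta R},\quad b=\frac{\mu\sqrt\rho}2 .$$
Start from $u_0,v_0>0$ with $\mu u_0^2=hv_0^2=\Delta$. The condition on $R$ gives $\mu\le b\le h$. The losses are thus $(L/32)$-smooth, and their gradients have norm at most $\|\nabla f\|+b\|\mathbf x\|\le\sqrt\rho\|\nabla f\|$.

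Each round multiplies the iterate by an independent copy of a random matrix $M$. Applying (9) at the two unit vectors gives
$$M_{11}\ge1-2\eta\mu,\qquad M_{22}\ge1-2\eta h,\qquad|M_{21}+\eta bZ|\le\eta\mu .$$
Reversing all signs negates the off-diagonal entries of $M$, fixes the diagonal ones, and preserves the law of $M$. Hence $\mathbb EM_{12}=\mathbb E[M_{21}M_{22}]=0$.

For $r\le R$, it follows that $\mathbb Eu_r\ge(1-2\eta\mu)^ru_0\ge u_0/2$, and so
$$\mathbb E\|\nabla f(\mathbf x_r)\|^2\ge\frac{\mu^2u_0^2}4=\frac\Delta{16\bar\eta R}.$$
This proves the claim if $\bar\eta\Lambda_0\le400$.

Otherwise $\bar\eta=\eta$, and $\eta<16/L$ by Lemma 4. Hence $\theta\rho\ge24$ and $\vartheta\rho\ge16$. Then $\mu\le b\sqrt\vartheta/2$, so $\mathbb EM_{21}^2\ge\eta^2b^2\vartheta/4$. Also $4\eta h\le1$. For $r<R$ we obtain
$$\mathbb Ev_{r+1}^2\ge(1-4\eta h)\,\mathbb Ev_r^2+\frac{\eta^2b^2\vartheta u_0^2}{16}.$$
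By induction, $\mathbb Ev_r^2\ge\min\{v_0^2,\ \eta b^2\vartheta u_0^2/(64h)\}$. Thus
$$\mathbb E\|\nabla f(\mathbf x_r)\|^2\ge h^2\,\mathbb Ev_r^2\ge h\Delta\min\Big\{1,\frac{\vartheta\rho}{1024R}\Big\}\ge\frac{c\Lambda_0\Delta}R .$$

(b) Define $G>0$ by $G^2\big(\frac1{2L}+\frac{CR}\Lambda\big)=\Delta$, with $C$ from Theorem 2. Let every loss be $G\,\Gamma_{G/L}(x)$, and start at $x_0=G/L+CGR/\Lambda$. This loss is convex and $L$-smooth, and the initial gap is $\Delta$.

All gradients lie in $[0,G]$, so by Theorem 2 each round moves the iterate by at most $CG/\Lambda$. Hence $f'(x_r)=G$ for all $r\le R$. Since $R\ge\Lambda/L$, we have $G^2\ge\Lambda\Delta/((C+1)R)$. ∎

## IV. Extension to Network Setting

We now consider the link failure model of [1, Section IV].

**Assumption 3.** The matrix $W=(w_{ij})$ is nonnegative, symmetric and doubly stochastic. There is $q\in[0,1)$ such that $\|W\mathbf y\|^2\le q\|\mathbf y\|^2$ whenever $\mathbf 1^\top\mathbf y=0$.

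In each iteration, every link fails with probability $p<1$, independently of everything else. The matrix $W^t$ is obtained from $W$ by moving the weights of failed links to the diagonal.

> **Algorithm 2: Decentralized SGD.** All agents start at $\mathbf x_0$ and update
> $$\mathbf x_i^{t+1}=\sum_jw^t_{ij}\big(\mathbf x^t_j-\eta\nabla f_j(\mathbf x^t_j,\xi^t_j)\big).$$

Let $\bar{\mathbf x}^t$ be the average of the agents' models, and put $\gamma=(1-p)(1-q)/2$.

**Proposition 1.** If $\mathbf 1^\top\mathbf y=0$, then $\mathbb E\|W^t\mathbf y\|^2\le(1-\gamma)\|\mathbf y\|^2$.

*Proof.* For a link $e=\{i,j\}$, let $\mathsf L_e$ be the symmetric matrix of the quadratic form $(y_i-y_j)^2$. Then $\mathsf L_e^2=2\mathsf L_e$ and $W^t=I-\sum_e\beta_ew_e\mathsf L_e$, where the $\beta_e$ are independent Bernoulli variables with mean $1-p$. Expanding the square gives
$$I-\mathbb E(W^t)^2=(1-p)^2(I-W^2)+2p(1-p)\sum_ew_e(1-w_e)\mathsf L_e .$$
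Using $(y_j-y_k)^2\le2(y_j-y_i)^2+2(y_k-y_i)^2$, we also have
$$\mathbf y^\top(I-W^2)\mathbf y=\sum_i\sum_{j<k}w_{ij}w_{ik}(y_j-y_k)^2\le4\sum_ew_e(1-w_e)\,\mathbf y^\top\mathsf L_e\mathbf y .$$
Hence $I-\mathbb E(W^t)^2\succeq\frac{1-p}2(I-W^2)$, and Assumption 3 gives the claim. ∎

**Theorem 4.** Let Assumptions 1–3 hold, and suppose that
$$\eta\le\frac1{100\Lambda_{\rm net}},\qquad\Lambda_{\rm net}=\frac{2L\sqrt\rho}\gamma+\frac{\ell\rho}n .$$
Then
$$\sum_{t\ge0}\mathbb E\|\nabla f(\bar{\mathbf x}^t)\|^2\le\Big(\frac2\eta+\frac{50L\rho}n\Big)\Delta.$$
Moreover, take a run of horizon $T$ with cooldown $N=\lceil10(2L\sqrt\rho/\gamma+L\rho/n)/m\rceil$, in which the stepsize is reset to $1/(10mN)$. Its final average model $\hat{\mathbf x}$ satisfies $\mathbb E\|\nabla f(\hat{\mathbf x})\|^2\le30\Delta/(\eta T)$.

In [1, Theorem 2] the network factor multiplies $\rho$, whereas here it multiplies $\sqrt\rho$. (The denominator is printed there as $(1-p)q+p$. We read it as one minus that quantity, since the bound must deteriorate as $p\to1$.)

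*Proof.* Let $V_t=\frac1n\sum_i\|\mathbf x^t_i-\bar{\mathbf x}^t\|^2$. Mixing preserves averages, so $\bar{\mathbf x}^t$ follows the recursion of Lemma 2 with
$$\boldsymbol\zeta_t=\frac1n\sum_i\nabla f_i(\bar{\mathbf x}^t,\xi^t_i)-\nabla f(\bar{\mathbf x}^t),\qquad\|\mathbf e_t\|^2\le L^2V_t .$$
The first two conditions in (5) hold with $\theta=1/n$. For this $\theta$ we have $\Lambda\le\Lambda_{\rm net}$ and $N\ge10\Lambda_0/m$.

In both phases the stepsize, which we denote by $\eta$ in the next two displays, is at most $\gamma/(200L\sqrt\rho)$. Proposition 1 and Young's inequality give
$$
\begin{aligned}
\mathbb E_tV_{t+1}&\le(1-\gamma)\Big[\big(1+\tfrac\gamma2\big)V_t+2\big(1+\tfrac2\gamma\big)\eta^2\big(\sigma(\bar{\mathbf x}^t)^2+L^2V_t\big)\Big]\\
&\le\big(1-\tfrac\gamma4\big)V_t+\frac{4\eta^2}\gamma\sigma(\bar{\mathbf x}^t)^2 .
\end{aligned}
$$
Summing from any initial state, we get, for every $T$,
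$$L^2\sum_{t<T}\mathbb EV_t\le\frac{4L^2V_0}\gamma+\frac1{2500\rho}\sum_{t<T}\mathbb E\sigma(\bar{\mathbf x}^t)^2. \tag{14}$$

In the first phase $V_0=0$, so Lemma 2(a) proves the first claim. It also gives $\mathbb E\psi(\bar{\mathbf x}^J)\le2\Delta/(\eta T)$. By (4) and (14), $L^2\,\mathbb EV_J\le0.0128\,\Delta/(\eta T)$.

Now condition on the first phase. By (14), Lemma 2(b) applies to the cooldown with $B=4L^2V_J/\gamma$. Since $N\gamma\ge1$,
$$\mathbb E\|\nabla f(\hat{\mathbf x})\|^2\le14\,\mathbb E\psi(\bar{\mathbf x}^J)+148L^2\,\mathbb EV_J\le\frac{30\Delta}{\eta T}.\qquad ∎$$

## V. Conclusion

Under strong growth and smooth sample losses, the largest stable effective stepsize of Local SGD is of order $1/(L+\theta L\sqrt\rho+\theta\ell\rho)$. The familiar $1/\rho$ scaling is necessary when the negative curvature is comparable to $L$. For nearly convex objectives it is too cautious by a factor of up to $\sqrt\rho$, and one cooldown turns the larger step into a saving in communication of the same order.

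We have not optimized the constants, and we prove no lower bound for general networks. Two further questions remain open: whether the cooldown can be shortened, and whether schedules that occasionally use unstable steps can improve the dependence on $\rho$.
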